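# The exact asymptotic size of empirical likelihood portmanteau tests for ARMA models with low persistence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Fan, Zhang and Liu (2022) proposed two empirical likelihood portmanteau tests to avoid size distortion in ARMA($p,q$) models with low persistence. With $m$ lags, both are referred to $\chi^2_m$. We determine how far this calibration can be made uniform on a compact set of stationary and invertible models with white noise in its interior. It is uniformly valid for pure AR and pure MA models. For mixed models the least favourable law is exactly $\chi^2_{m+\min(p,q)}$, and it is approached with arbitrarily small coefficients. For the unweighted test, we profile over models of exact order $(p,q)$, and the innovations are stationary ergodic martingale differences with four moments and positive conditional variance. For the weighted test, the threshold in the weights is a constant, and the innovations are strictly stationary GARCH processes driven by unbounded noise of unit variance. Its lower bound comes from explicit GARCH processes with infinite variance.

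*Keywords: ARMA model; GARCH process; empirical likelihood; asymptotic size; weak identification*

## 1 Introduction

Let $\{X_t\}$ follow the ARMA($p,q$) model
$$\phi(B)(X_t-\nu)=\psi(B)\varepsilon_t,\qquad \phi(z)=1-\sum_{i=1}^p\phi_iz^i,\quad \psi(z)=1+\sum_{j=1}^q\psi_jz^j, \tag{1}$$
where $B$ is the backshift operator and $p+q\ge1$. The tests of Box and Pierce (1970) and Ljung and Box (1978) check this model through $m$ residual autocorrelations. Zhu (2016) calibrated them for dependent innovations by random weighting.

Liu et al. (2022) observed that this calibration is distorted when the coefficients are small. They combined the least squares scores with $m$ residual autocovariances, and profiled the resulting empirical likelihood (EL) as in Qin and Lawless (1994). They also gave a weighted version (WeL), based on the self-weighting of Ling (2007), for GARCH errors with possibly infinite variance. Their $\chi^2_m$ limits concern one fixed, identified parameter. Low persistence calls for more, because at white noise every pair $\phi=\psi$ fits and the estimating functions become linearly dependent.

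The closest earlier results come from the literature on weak identification. Andrews and Cheng (2012) obtained asymptotic sizes for $t$ and quasi-likelihood ratio procedures in the ARMA(1,1) model. Stock and Wright (2000) and Guggenberger and Smith (2005) showed that each strongly identified nuisance parameter removes one degree of freedom. Our upper bound adapts their idea.

Whether a weakly identified parameter also removes one depends on the model. It does in homoskedastic linear instrumental variable regression (Guggenberger et al., 2012), and under Kronecker covariance (Guggenberger et al., 2024). Lee (2014), cited here from memory, reports over-rejection in that linear model under unrestricted covariance. Inoue et al. (2025) state a general validity result for continuously updated GMM. It assumes a nonsingular covariance matrix, which the present estimating functions lack at common roots. None of these results gives the size of the two portmanteau tests.

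This paper finds that size for all $p$, $q$ and $m$ with $\min(p,q)\ge1$, and proves uniform validity when $\min(p,q)=0$. Under the conditions of Section 2, profiling always removes $1+\max(p,q)$ degrees of freedom from the $1+p+q+m$ equations. In the worst case the other $\min(p,q)$ parameters remove none, however large the compact set over which they range. The examples concentrate the conditional variance on times at which the recent past is periodic. The profile likelihood is then almost constant along the whole set $\phi=\psi$.

Section 2 states the results, Section 3 tabulates the sizes, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Methodology and main results

Write $\theta=(\nu,\phi,\psi)$, $r=\min(p,q)$, $s=\max(p,q)$ and $N=n-m$, with $m\ge1$ fixed. The residuals are $e_t(\theta)=\psi(B)^{-1}\phi(B)(X_t-\nu)$. The estimating functions of Liu et al. (2022) are
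$$Z_t(\theta)=e_t\Big(w_{t-1}^{-2}\frac{\partial e_t}{\partial\theta^\top},\,J_{t1},\dots,J_{tm}\Big)^\top,\qquad J_{tl}=\frac{e_{t-l}}{w_{t-1}w_{t-1-l}}.$$
Here $w_t=1$ for EL. For WeL,
$$w_t=\max\Big\{M,\sum_{i\ge0}c_i|X_{t-i}|\Big\},\qquad c_i=e^{-\log^2(i+1)}.$$
Using the mean $\nu$ in place of the intercept multiplies $Z_t$ by an invertible matrix, so it does not change
$$\ell_n(\theta)=-2\log\sup\Big\{\prod_{t=m+1}^nNp_t:\ p_t\ge0,\ \sum p_t=1,\ \sum p_tZ_t(\theta)=0\Big\}.$$
The theory of Liu et al. requires stationary, adapted weights. We therefore use the infinite past and a constant $M>0$. Remark 2 treats the computable versions.

We assume throughout:

**(A1)** The set $K\subset\mathbb R^{p+q+1}$ is compact, and $\phi(z)\psi(z)\ne0$ for $|z|\le1$ and $\theta\in K$. For some $\nu_*$, fixed from now on, the white noise point $\nu=\nu_*$, $\phi=\psi=1$ is interior to $K$.

Let $P_{\theta_0}$ denote probability under (1) with true value $\theta_0$. The law of the innovations never depends on $n$. With $|\cdot|$ the Euclidean norm of the coefficients, put
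$$\mathcal N_n(h)=\{\theta\in K:\ \nu=\nu_*,\ |\phi-\psi|\le h/\sqrt n\}.$$

### 2.1 Finite variance innovations

Let $\Theta$ be the set of $\theta\in K$ for which $\phi$ and $\psi$ are coprime, $\deg\phi=p$ and $\deg\psi=q$. The EL statistic is $\ell=\inf_\Theta\ell_n(\theta)$. Assume:

**(A2)** $\{\varepsilon_t\}$ is a stationary ergodic martingale difference sequence with $E\varepsilon_t^4<\infty$ and almost surely positive conditional variance.

**Example 1.** Take $\kappa\in(0,1)$ and an integer $L>m+r$. Let $\eta_t$ be i.i.d. and symmetric, with $|\eta_t|=1$ with probability $\kappa$ and $|\eta_t|=\kappa$ otherwise. Let $\mathcal E_t$ be the event that
$$|\eta_{t-1}|=\dots=|\eta_{t-L}|=1\ne|\eta_{t-L-1}|$$
and that the string $\eta_{t-1},\dots,\eta_{t-L}$ has period $m+r$. Set $\varepsilon_t=\sigma_t\eta_t$, where $\sigma_t^2=1/P(\mathcal E_t)$ on $\mathcal E_t$ and $\sigma_t^2=1$ otherwise. This process is bounded and finitely dependent, and it satisfies (A2).

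**Theorem 1.** *Assume (A1), and let $x>0$.*

*(i) Under (A2), for every compact $K_0$ in the interior of $K$,*
$$\limsup_{n\to\infty}\sup_{\theta_0\in K_0}P_{\theta_0}(\ell>x)\le P(\chi^2_{m+r}>x). \tag{2}$$

*(ii) Let $r\ge1$, $h>0$ and $\tau>0$. In Example 1, with $\kappa$ small enough and $L$ large enough,*
$$\liminf_{n\to\infty}\inf_{\theta_0\in\mathcal N_n(h)}P_{\theta_0}(\ell>x)\ge P(\chi^2_{m+r}>x)-\tau. \tag{3}$$

**Remark 1.** Condition (C1) of Liu et al. also admits points at which just one of $\phi_p$ and $\psi_q$ vanishes. The coordinates of the unweighted $Z_t$ are linearly dependent there, and $\Theta$ omits this null set. Admitting it can only lower $\ell$, so (2) is unaffected. The lower bound (3) does use the omission. Theorem 2 needs no such restriction.

### 2.2 Infinite variance innovations

Let $\tilde\Theta$ be the set of $\theta\in K$ for which $\phi$ and $\psi$ are coprime and either $\deg\phi=p$ or $\deg\psi=q$. The WeL statistic is $\tilde\ell=\inf_{\tilde\Theta}\ell_n(\theta)$. Assume:

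**(A3)** $\varepsilon_t=\sigma_t\eta_t$ is a strictly stationary, nonanticipative GARCH process of any order, with positive intercept and nonnegative coefficients. The $\eta_t$ are i.i.d. with mean zero, variance one and unbounded support.

**Example 2.** Let $r\ge1$, let $T$ be a large integer, and put $\kappa=T^{-3}$ and $A=(1-\kappa^5)/(2\kappa^4)$. Let $\zeta_t$ be random signs and $W_t$ standard exponential variables, all independent. Independently for each $t$, take
$$\eta_t=\begin{cases}\kappa+\kappa^2\zeta_t&\text{with probability }1-\kappa^5,\\ -A(1+W_t)&\text{with probability }\kappa^5\quad\text{(a jump)}.\end{cases}$$
Then $E\eta_t=0$. With $\gamma_1=2$ and $\gamma_2=\dots=\gamma_r=1$, set
$$\varepsilon_t=\sigma_t\eta_t,\qquad \sigma_t^2=\frac1T+T\sum_{j=1}^r\gamma_j^2\varepsilon_{t-j}^2+\Big(1-\frac1T\Big)\sigma_{t-r}^2. \tag{4}$$
Rescaling $\eta_t$ and $\sigma_t$ gives noise of unit variance without changing $\varepsilon_t$. For $r=1$ this is a GARCH(1,1) process.

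**Theorem 2.** *Assume (A1), and let $x>0$.*

*(i) Under (A3), the bound (2) holds for $\tilde\ell$.*

*(ii) Let $r\ge1$, $h>0$ and $\tau>0$. For $T$ large enough, Example 2 satisfies (A3), has $E|\varepsilon_t|<\infty=E\varepsilon_t^2$, and gives the bound (3) for $\tilde\ell$.*

The set $\mathcal N_n(h)$ contains points of $\Theta$ arbitrarily close to white noise. Hence the two bounds match.

**Corollary 1.** *Assume (A1) and $r\ge1$. Let $K_0$ be any compact neighbourhood of the white noise point in the interior of $K$. For every $x>0$,*
$$\sup_{\text{laws in (A2)}}\ \limsup_{n\to\infty}\ \sup_{\theta_0\in K_0\cap\Theta}P_{\theta_0}(\ell>x)=P(\chi^2_{m+r}>x).$$
*The same holds for $\tilde\ell$ and the laws in (A3). Thus the $(1-\alpha)$-quantile of $\chi^2_{m+r}$ is the smallest constant critical value with asymptotic size at most $\alpha$.*

**Remark 2.** Both theorems remain true when $X_t-\nu$ is set to zero for $t\le0$ in the residuals, and the sum in $w_t$ runs over the observed data only. If $\nu_*>0$, Theorem 2(ii) also holds when $M$ is the 90% sample quantile of the $|X_t|$, as Liu et al. recommend.

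## 3 Numerical results

Table 3.1 evaluates Corollary 1 at the two lag choices used by Liu et al. The entries are chi-squared probabilities and quantiles, not simulations. For fixed $m$, the size tends to one as $r$ grows.

**Table 3.1.** Asymptotic size of either nominal 5% test. The smallest valid 5% critical value is in parentheses.

| | $\chi^2_m$ critical value | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|---|
| $m=2$ | 5.99 | 0.112 (7.81) | 0.200 (9.49) | 0.307 (11.07) |
| $m=6$ | 12.59 | 0.083 (14.07) | 0.127 (15.51) | 0.182 (16.92) |

## 4 Concluding discussions

For pure AR and pure MA models, the tests control their level at low persistence, as they were designed to do. For mixed models, control over the classes (A2) and (A3) costs exactly $\min(p,q)$ extra degrees of freedom. This does not contradict a $\chi^2_m$ limit at a fixed identified parameter.

The examples are extreme laws, chosen after $K$, $h$, $x$ and $\tau$. They determine the worst case, but not the size for a particular law such as Gaussian GARCH. We also leave open the exact size of EL when the points in Remark 1 are admitted.

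## Appendix: Proofs of the main results

We treat the two tests together, writing $\ell$ and $\Theta$ for either pair. The symbols $c$ and $C$ denote positive constants, and $C_k$ denotes a sequence that grows more slowly than every exponential. Fix $\rho<1$ such that no $\phi$ or $\psi$ from $K$ vanishes on $|z|\le1/\rho$. By Cauchy's estimate, all filters below have coefficients $O(\rho^k)$, uniformly on $K$.

Put $D=m+r$ for EL and $D=r$ for WeL. With $y_t=\psi(B)^{-2}(X_t-\nu)$, define
$$H_t(\theta)=\big(w_{t-1}^{-2}(1,y_{t-1},\dots,y_{t-s-D}),\ J_{t1},\dots,J_{tm}\big)^\top,$$
where the $J_{tl}$ are omitted for EL. In both cases $H_t$ has $1+p+q+m$ coordinates. Let $g_t=e_tH_t$ and $S_n=N^{-1/2}\sum_tg_t$.

The first lemma removes the singularity. Part (i) uses the algebra of ARMA score tests (Poskitt and Tremayne, 1980). The residue argument in part (ii) is of the kind used by Åström and Söderström (1974). We write $\langle\cdot,\cdot\rangle$ for the inner product of Taylor coefficients.

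**Lemma 1.** *(i) For $\theta\in\Theta$, $Z_t(\theta)$ is a fixed invertible linear transform of $g_t(\theta)$. Hence $\ell_n(\theta)$ can be computed from $g_t(\theta)$.*

*(ii) Let $D\ge1$ and $\mathcal V_\psi=\{zP(z)/\psi(z)^2:\deg P<s+D\}$. For $v=\sum_{k\ge1}v_kz^k$, put $\bar v_j=\sum_{i\ge0}v_{j+iD}$. Then*
$$v\mapsto\big(\langle v,z/\psi\rangle,\dots,\langle v,z^s/\psi\rangle,\ \bar v_1,\dots,\bar v_D\big)$$
*is a bijection from $\mathcal V_\psi$ to $\mathbb R^{s+D}$. Its inverse, expressed in the coefficients of $P$, is bounded uniformly on $K$.*

*Proof.* (i) The derivative $\partial e_t/\partial\nu$ is a nonzero constant, and
$$\frac{\partial e_t}{\partial\phi_i}=-B^i\psi(B)y_t,\qquad \frac{\partial e_t}{\partial\psi_j}=-B^j\phi(B)y_t,\qquad e_{t-l}=B^l\phi(B)\psi(B)y_t.$$
Suppose $\phi$ and $\psi$ are coprime and one of them has full degree. Then $z^i\psi$ ($i\le p$) and $z^j\phi$ ($j\le q$) are linearly independent, so they span $z,\dots,z^{p+q}$. This settles WeL. For EL, $z^l\phi\psi$ has degree exactly $p+q+l$, which supplies the remaining powers.

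(ii) The monic polynomial $\psi^\dagger(z)=z^s\psi(1/z)$ has $s$ zeros in the open unit disc, and
$$\langle v,z^j/\psi\rangle=\frac1{2\pi i}\oint_{|z|=1}\frac{P(z)\,z^{s-j}}{\psi(z)^2\psi^\dagger(z)}\,dz.$$
If these $s$ integrals vanish, then $P/(\psi^2\psi^\dagger)$ has no pole in the disc, so $\psi^\dagger$ divides $P$. If also $\bar v=0$, then $P$ vanishes at the $D$th roots of unity. Thus $P$ has $s+D$ zeros, and $P=0$. Compactness gives the uniform bound. ∎

Now let the true values be $\theta_n\to\theta_*\in K$, with all processes built from the same $\{\varepsilon_t\}$. A star marks a quantity computed from data with true value $\theta_*$. Put
$$G_n(\theta)=N^{-1/2}\sum_t\varepsilon_tH_t^*(\theta),\qquad \Omega(\theta)=E\,g_t^*(\theta)g_t^*(\theta)^\top.$$
Write $e_t(\theta)-\varepsilon_t=d_0+\sum_{k\ge1}d_k\varepsilon_{t-k}$, and let $\Delta_n(\theta)=\sqrt N\sup_k\rho^{-k}|d_k|$.

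**Lemma 2.** *Assume (A2) for EL or (A3) for WeL. Then $\sup_K|G_n|=O_p(1)$, and $G_n$ is stochastically equicontinuous. The functions $\Omega(\theta)$, $EH_t^*(\theta)$ and $EH_t^*(\theta)\varepsilon_{t-k}$ ($k\ge1$) are continuous, and the last is bounded by $C_k$. Uniformly on $K$,*
$$\max_t|g_t|=o_p(\sqrt N),\qquad N^{-1}\sum_tg_tg_t^\top=\Omega+o_p(1), \tag{5}$$
$$S_n(\theta)=G_n(\theta)+\sqrt N\,E[H_t^*(\theta)\{e_t(\theta)-\varepsilon_t\}]+o_p(1)\{1+\Delta_n(\theta)\}. \tag{6}$$

*Proof.* Let $\bar w_t=1+\sum_ic_i|\varepsilon_{t-i}|$. Let $\bar H_t$ be the supremum of $|H_t(\theta)|$ over $\theta\in K$ and over true values $\theta_0\in K$. Then $|e_t|+|y_t|\le C\bar w_t$, and $|\varepsilon_{t-k}|\le C_k\bar w_{t-1}$ for $k\ge1$. For EL, $\bar w_t\in L^4$ and $\bar H_t\le C\bar w_{t-1}$.

For WeL we use two properties of strictly stationary GARCH processes (Bougerol and Picard, 1992; Berkes et al., 2003). Some positive moment of $|\varepsilon_t|$ is finite, and $\sigma_t^2$ is affine in the past $\varepsilon_{t-k}^2$ with exponentially decaying coefficients. Hence
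$$\bar w_t<\infty,\qquad\sigma_t\le C\bar w_{t-1},\qquad\bar w_t\le C(1+|\eta_t|)\bar w_{t-1}.$$
Since $c_{i+1}/c_i\to1$, we have $\sum_{j\le i}\rho^jc_{i-j}\le Cc_i$. Applying this to the filters from $\varepsilon$ to $X$ and back gives $w_t\asymp\bar w_t$, uniformly in $\theta_0$. Therefore $\bar H_t\le C\bar w_{t-1}^{-1}\sum_{l=1}^m(1+|\eta_{t-l}|)$.

In both cases $(\bar w_t+\bar w_{t-1})\bar H_t\in L^2$, and all variables are almost surely continuous in $(\theta_0,\theta)$. This gives the continuity statements and the first half of (5). The ergodic theorem in the space $C(K\times K)$ gives the second half. It also gives uniform convergence in $L^1$ of the averages of $H_t$ and $H_t\varepsilon_{t-k}$, with errors dominated by $C_k$. Summing against $\rho^k$ accounts for the contribution of $e_t-\varepsilon_t$ to (6).

It remains to treat $N^{-1/2}\sum\varepsilon_tH_t$. Each coordinate of $H_t$ is a series $\sum_ka_k(\theta_0,\theta)I_{tk}(\theta_0)$ with continuous $a_k=O(\rho^k)$. Here $I_{tk}$ is that coordinate's weight, multiplied by 1 or by $\varepsilon_{t-k}$, with $k\ge l$ in the case of $J_{tl}$. The bounds above give $\|\varepsilon_t\sup_{\theta_0}|I_{tk}|\|_2\le C_k$.

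The martingale sum $N^{-1/2}\sum_t\varepsilon_tI_{tk}(\theta_n)$ thus has $L^2$ norm at most $C_k$. By dominated convergence, it differs from its value at $\theta_*$ by $o(1)$ in $L^2$. It does not depend on $\theta$. Since $\sum\rho^kC_k<\infty$, the remaining assertions follow. ∎

For the lower bounds, $\theta_*$ lies in $\mathcal R=\{\theta\in K:\nu=\nu_*,\ \phi=\psi\}$. Then $X_t^*=\nu_*+\varepsilon_t$, whichever point of $\mathcal R$ is used, and
$$e_t^*(\theta)=\varepsilon_t+\delta(\theta)^\top R_t(\psi),\qquad R_t(\psi)=\big(1,\psi(B)^{-1}\varepsilon_{t-1},\dots,\psi(B)^{-1}\varepsilon_{t-s}\big)^\top.$$
The vector $\delta(\theta)$ lists $(\nu_*-\nu)\phi(1)/\psi(1)$ and the $s$ coefficients of $\phi-\psi$. It vanishes exactly on $\mathcal R$.

**Lemma 3.** *Assume (A2) for EL or (A3) for WeL, and suppose the following.*

*(a) $\Gamma(\theta)=EH_t^*(\theta)R_t(\psi)^\top$ has rank $s+1$ for all $\theta\in K$.*

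*(b) On $\mathcal R$ there are bounded matrices $Q(\theta)$ with $m+r$ rows such that $F_t(\theta)=Q(\theta)H_t^*(\theta)$ satisfies $EF_t(\theta)R_t(\psi)^\top=0$.*

*(c) $F_t(\theta)=U_t+\sum_kb_k(\theta)V_{tk}$, where the vector $U_t$ and the scalars $V_{tk}$ are fixed functions of $(\varepsilon_{t-1},\varepsilon_{t-2},\dots)$. For some $\Lambda>0$, $E\varepsilon_t^2U_tU_t^\top\ge\Lambda I$ and*
$$\sum_k\sup_{\mathcal R}|b_k|\,\|\varepsilon_tV_{tk}\|_2+\sum_{k\ge1}\rho^k\sup_{\mathcal R}|EF_t\varepsilon_{t-k}|\le\tau_0\sqrt\Lambda.$$

*Then (3) holds whenever $\tau_0$ is below a positive threshold that depends only on $K,\rho,m,h,x$ and $\tau$.*

*Proof.* It suffices to consider convergent sequences $\theta_n\in\mathcal N_n(h)$. After multiplying $Q$ by a fixed matrix, we may assume $E\varepsilon_t^2U_tU_t^\top=I$ and $\Lambda=1$. The central limit theorem for stationary ergodic martingale differences gives
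$$Y_n=N^{-1/2}\sum_t\varepsilon_tU_t\overset d\longrightarrow N(0,I_{m+r}).$$

By Jensen's inequality, $\ell_n(\theta)\ge2\sum_t\log(1+N^{-1/2}\lambda^\top g_t)$ whenever the logarithms are defined. With (5), this gives, uniformly over $\theta\in\Theta$ and bounded $\lambda$,
$$\ell_n(\theta)\ge2\lambda^\top S_n(\theta)-\lambda^\top\Omega(\theta)\lambda-o_p(1). \tag{7}$$
The difference $e_t-e_t^*$ is the filter $\phi(\psi_n-\phi_n)/(\psi\phi_n)$ applied to $\varepsilon_t$. So (6) becomes
$$S_n=G_n+\Gamma\sqrt N\delta+\sum_{k\ge1}a_{nk}EH_t^*\varepsilon_{t-k}+o_p(1)(1+\sqrt N|\delta|), \tag{8}$$
where $|a_{nk}(\theta)|\le C_0h\rho^k$, and $C_0$ depends only on $K$ and $\rho$.

Work on the event $\{\ell\le x\}$, and choose $\hat\theta\in\Theta$ with $\ell_n(\hat\theta)\le x+1/n$. Unit vectors $\lambda$ in (7) show that $S_n(\hat\theta)=O_p(1)$. By (8), (a) and compactness, $\sqrt N\delta(\hat\theta)=O_p(1)$. Hence a nearest point $\bar\theta\in\mathcal R$ satisfies $\hat\theta-\bar\theta=o_p(1)$.

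Since $Q(\bar\theta)\Gamma(\bar\theta)=0$, Lemma 2 and (8) yield
$$|Q(\bar\theta)S_n(\hat\theta)-Y_n|\le\Xi_n+o_p(1),\qquad \Xi_n=C_0h\tau_0+\sum_k\sup_{\mathcal R}|b_k|\,\Big|N^{-1/2}\sum_t\varepsilon_tV_{tk}\Big|.$$
By (c), $E\Xi_n\le(1+C_0h)\tau_0$, and $Q\Omega Q^\top=E\varepsilon_t^2F_tF_t^\top\le(1+\tau_0)^2I$ on $\mathcal R$. Taking $\lambda=Q(\bar\theta)^\top Y_n$ in (7) gives
$$x\ge\{2-(1+\tau_0)^2\}|Y_n|^2-2\Xi_n|Y_n|-o_p(1).$$
By Markov's inequality, with $Y\sim N(0,I_{m+r})$,
$$\limsup_nP(\ell\le x)\le P\big(\{2-(1+\tau_0)^2\}|Y|^2-2\sqrt{\tau_0}\,|Y|\le x\big)+(1+C_0h)\sqrt{\tau_0}.$$
The right side tends to $P(\chi^2_{m+r}\le x)$ as $\tau_0\to0$. ∎

### Proof of Theorems 1(i) and 2(i)

It suffices to consider true values $\theta_n\to\theta_*\in K_0$.

We first show that $\Omega=\Omega(\theta_*)$ is nonsingular, even if $\theta_*\notin\Theta$. The conditional variance is positive, so a null vector of $\Omega$ gives an almost sure identity among the starred variables:
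$$\alpha_0+\sum_k\alpha_ky_{t-k}+w_{t-1}\sum_{l=1}^m\beta_l\frac{\varepsilon_{t-l}}{w_{t-1-l}}=0.$$
The last sum is absent for EL. For WeL, condition on the past up to time $t-2$, and let $\eta_{t-1}$ tend to $+\infty$ or $-\infty$ in its support. Then $w_{t-1}=|\varepsilon_{t-1}|+O(1)$. The quadratic term forces $\beta_1=0$. The linear term then forces $\sum_{l\ge2}\beta_l\varepsilon_{t-l}/w_{t-1-l}$ to be constant. These ratios are centred, orthogonal and nonzero in $L^2$, so $\beta=0$.

In both cases $y_t$ equals $\varepsilon_t$ plus a function of the past. The least $k\ge1$ with $\alpha_k\ne0$ would therefore make $\varepsilon_{t-k}$ predictable. Hence $\alpha=0$.

Now vary only $(\nu,\phi)$ if $p\ge q$, and only $(\nu,\psi)$ otherwise. Let $\dot e_t$ be the derivative of $e_t^*$ in these $s+1$ coordinates at $\theta_*$, and put $\Gamma_0=EH_t^*(\theta_*)\dot e_t^\top$. The formulas in Lemma 1 show that the coordinates of $\dot e_t$ are linearly independent, and that $w_{t-1}^{-2}\dot e_t=Q_0H_t^*(\theta_*)$ for a constant matrix $Q_0$. Thus $Q_0\Gamma_0$ is positive definite, and $\Gamma_0$ has rank $s+1$.

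Put $\hat u=-(\Gamma_0^\top\Omega^{-1}\Gamma_0)^{-1}\Gamma_0^\top\Omega^{-1}G_n(\theta_*)$, and shift the chosen coordinates of $\theta_n$ by $\hat u/\sqrt N$. The set $\Theta$ is dense in the interior of $K$. With probability tending to one, we can therefore choose $\hat\theta\in\Theta$ within $1/n$ of the shifted point. A Taylor expansion of the filter in (6) gives
$$S_n(\hat\theta)=G_n(\theta_*)+\Gamma_0\hat u+o_p(1).$$
When $S_n=O_p(1)$ and (5) holds with a nonsingular limit, we have $\ell_n=S_n^\top\Omega^{-1}S_n+o_p(1)$. This is the usual quadratic expansion of the concave dual problem (Owen, 2001, Section 11.2). Hence
$$\ell\le\ell_n(\hat\theta)=|\Pi\,\Omega^{-1/2}G_n(\theta_*)|^2+o_p(1),$$
where $\Pi$ is the orthogonal projection onto the complement of the range of $\Omega^{-1/2}\Gamma_0$. Its rank is $(1+p+q+m)-(s+1)=m+r$. Since $G_n(\theta_*)$ converges in law to $N(0,\Omega)$, (2) follows. ∎

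### Proof of Theorem 1(ii)

In both examples, write $\|f\|_\sigma^2=E\sigma_t^2f^2$ for a function $f$ of the past. Then $E\varepsilon_t^2f^2=E\eta_t^2\,\|f\|_\sigma^2$. We also use the summation by parts formula
$$\sum_{k\ge1}v_ku_k=\sum_{j=1}^D\bar v_ju_j+\sum_{k\ge1}\Big(\sum_{i\ge1}v_{k+iD}\Big)(u_{k+D}-u_k). \tag{9}$$

The innovations are uncorrelated, so Lemma 1(ii) gives (a). For each $j\le D$, it also gives a $v\in\mathcal V_\psi$ that is orthogonal to $z/\psi,\dots,z^s/\psi$ and has $\bar v$ equal to the $j$th unit vector. Let the $j$th coordinate of $F_t$ be $v(B)\varepsilon_t$. Then (b) holds. By (9), $F_t$ has the form in (c), with
$$U_t=(\varepsilon_{t-1},\dots,\varepsilon_{t-D})^\top,\qquad V_{tk}=\varepsilon_{t-k-D}-\varepsilon_{t-k},\qquad |b_k|\le C\rho^k.$$
The constant does not depend on $\kappa$ or $L$.

In Example 1 we have $E\sigma_t^2\le2$, $\kappa\le E\eta_t^2\le2\kappa$ and $E\varepsilon_t^2\le4\kappa$. Moreover,
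$$E(f^2\mid\mathcal E_t)\le\|f\|_\sigma^2\le E(f^2\mid\mathcal E_t)+Ef^2.$$
The event $\mathcal E_t$ excludes $\mathcal E_{t-1},\dots,\mathcal E_{t-L}$, so on it $\varepsilon_{t-k}=\eta_{t-k}$ for $1\le k\le L$. Given $\mathcal E_t$, the coordinates of $U_t$ are thus independent signs, and we may take $\Lambda=E\eta_t^2$.

For $k\le L-D$, the variable $V_{tk}$ vanishes on $\mathcal E_t$, so $\|V_{tk}\|_\sigma^2\le8\kappa$. For $k>L$, the variable $\sigma_{t-k}$ is independent of $\mathcal E_t$, so $E(\varepsilon_{t-k}^2\mid\mathcal E_t)\le2$. Hence $\|V_{tk}\|_\sigma\le C$ for every $k$. Finally, $|EF_t\varepsilon_{t-k}|\le C\kappa$.

So (c) holds with $\tau_0=C(\sqrt\kappa+\rho^L)$, and Lemma 3 applies. ∎

### Proof of Theorem 2(ii)

We drop the stars, so that $X_t=\nu_*+\varepsilon_t$. Constants in this proof do not depend on $T$, and $o(1)$ refers to $T\to\infty$. Put $b=1-1/T$.

*Step 1: the stationary solution.* We have $E|\eta_t|\le2\kappa$, $|\eta_t|\ge\kappa/2$ and $E\eta_t^2\ge1$. If $\sigma_{t-r}\ge1$, then (4) gives
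$$\sigma_t\le\sqrt b\,\sigma_{t-r}+T^{-1}+2\sqrt T\sum_{j=1}^r|\varepsilon_{t-j}|. \tag{10}$$
Iterate (4) from $\sigma\equiv1$. The iterates increase, and by (10) their means stay below 3 when $T$ is large. Their limit is a stationary nonanticipative solution with $\sigma_t\ge1$, $E\sigma_t\le3$ and $E|\varepsilon_t|\le6\kappa$. Since (4) implies $E\sigma_t^2\ge4T\,E\sigma_t^2$, the variance is infinite.

Put $\xi_t=(\varepsilon_t-\kappa)/\kappa^2$. From $w_t\asymp\bar w_t$, $\kappa\sigma_{t-r}\le2|\varepsilon_{t-r}|$ and (4), we obtain the deterministic bounds
$$\sigma_t\le C\kappa^{-1}w_{t-1},\qquad|\xi_{t-k}|\le C_k\kappa^{-2}w_{t-1}\quad(k\ge1). \tag{11}$$

Call a time $t$ *calm* if it has no jump and $\sigma_t\le1+20rT^{-4}$. At a calm time, $\xi_t=\zeta_t+O(1/T)$. After $r$ steps without a jump,
$$\sigma_t^2\le T^{-1}+(b+16rT^{-5})\max_{1\le j\le r}\sigma_{t-j}^2.$$
If $[t-T^2,t]$ contains no jump, iterating this inequality gives
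$$\sigma_t^2\le(1-16rT^{-4})^{-1}+e^{-cT}\max_{0\le j<r}\sigma_{t-T^2+j}^2.$$
Markov's inequality and $E\sigma_t\le3$ now give
$$P(t\text{ is not calm})\le C\kappa^5T^2. \tag{12}$$

*Step 2: conditions (a) and (b).* Since $E|\varepsilon_t|\to0$, the weight $w_t\ge M$ tends in $L^1$ to a constant $w_\infty$. By (11) and (12),
$$E\{w_{t-1}^{-2}(\xi_{t-k}-\zeta_{t-k})^2\}\le CT^{-2}+C_k\kappa T^2\le C_k/T. \tag{13}$$
Put $u_0=w_{t-1}^{-2}$ and $u_k=w_{t-1}^{-2}\xi_{t-k}$. As $(v_0,v)$ ranges over $\mathbb R\times\mathcal V_\psi$, the variable $f=\sum_{k\ge0}v_ku_k$ ranges over the span of the first $1+p+q$ coordinates of $H_t(\theta)$.

Let $R'_t$ be $R_t$ with $\xi$ in place of $\varepsilon$. The coordinates of these two vectors span the same space. By (13), the linear map
$$\mathcal M_\psi:(v_0,v)\mapsto(EfR'_t,\ \bar v)$$
converges, uniformly on $K$, to
$$(v_0,v)\mapsto\big(w_\infty^{-2}(v_0,\langle v,z/\psi\rangle,\dots,\langle v,z^s/\psi\rangle),\ \bar v\big).$$
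By Lemma 1(ii), $\mathcal M_\psi$ is invertible for large $T$, with inverse bounded uniformly in $T$ and $\psi$. This proves (a).

On $\mathcal R$, the variable $J_{tl}=\varepsilon_{t-l}/(w_{t-1}w_{t-1-l})$ does not depend on $\theta$. Take
$$U_t=(u_1,\dots,u_r,\ \kappa J_{t1},\dots,\kappa J_{tm})^\top.$$
By (11), $E|\kappa J_{tl}\xi_{t-k}|\le C_k\kappa^{-1}E|\varepsilon_t|\le C_k$. With (13), this gives $|EU_t|\le C$ and $|EU_t\xi_{t-k}|\le C_k$.

From each coordinate $U_{ti}$ subtract the variable $f$ determined by $EfR_t'=EU_{ti}R_t'$ and $\bar v=0$. Call the resulting vector $F_t$. Then (b) holds. By (9), $F_t$ has the form in (c), with
$$V_{t0}=u_0,\qquad V_{tk}=u_{k+r}-u_k\ \ (k\ge1),\qquad|b_k|\le C\rho^k.$$
Since $EF_t=0$, we also have
$$|EF_t\varepsilon_{t-k}|=\kappa^2|EF_t\xi_{t-k}|\le C_k\kappa^2. \tag{14}$$

*Step 3: the remainder terms.* We claim that
$$\|V_{tk}\|_\sigma^2\le C_k/\kappa. \tag{15}$$
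For $k=0$ this follows from (11) and (12). For $k\ge1$, put $i=t-k$ and split the expectation into three events.

If $t$, $i$ and $i-r$ are all calm, the integrand is bounded. If there is a jump at $i$ or $i-r$, then (11) bounds the contribution by $2\kappa^5\cdot C_k\kappa^{-6}$.

The remaining event has probability at most $C\kappa^5T^2$, and on it neither $i$ nor $i-r$ has a jump. Use (10), $\sigma_i\ge\sqrt b\,\sigma_{i-r}$, $\sigma_j\ge1$ and $\kappa\sigma_j\le2|\varepsilon_j|$. They give
$$|\varepsilon_i-\varepsilon_{i-r}|\le\kappa|\sigma_i-\sigma_{i-r}|+\kappa^2(\sigma_i+\sigma_{i-r})\le\frac CT\sum_{j=0}^r|\varepsilon_{i-j}|\le\frac{C_k}Tw_{t-1}.$$
So this event contributes at most $C\kappa^5T^2\cdot C_k\kappa^{-6}T^{-2}$. This proves (15).

*Step 4: the leading term.* Let $f=\sum_{j\le r}\alpha_ju_j+\kappa\sum_{l\le m}\beta_lJ_{tl}$. We claim that
$$\|f\|_\sigma^2\ge c\,(T/\kappa)(|\alpha|^2+|\beta|^2). \tag{16}$$
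For $1\le k\le2T$ and $t_0=t-k$, let $\mathcal D_k$ be the event that:

- the last jump before $t$ is at $t_0$, and $W_{t_0}\le1$;
- $\bar w_{t_0-1}\le2$, and $\sigma_{t_0-j}\le2$ for $0\le j<r$.

The second requirement is determined before time $t_0$ and has probability tending to one. So the $\mathcal D_k$ are disjoint and $P(\mathcal D_k)\ge c\kappa^5$. On $\mathcal D_k$ we have $|\varepsilon_{t_0}|\asymp A\asymp\kappa^{-4}$.

Extend $\gamma_j$ with period $r$. On $\mathcal D_k$, uniformly for $1\le i\le k$,
$$\sigma_{t_0+i}^2=T\varepsilon_{t_0}^2\gamma_i^2\,b^{\lfloor(i-1)/r\rfloor}\{1+o(1)\}\asymp TA^2. \tag{17}$$
Indeed, the leading term is the direct contribution of the jump to (4). At each of at most $2T$ steps, the other terms add at most $CT+CT^{-5}\max_{1\le j\le k}\sigma_{t_0+j}^2$. It follows from (17) that
$$w_{t_0+i}\asymp A(c_i+\kappa\sqrt T),\qquad0\le i<k. \tag{18}$$

Suppose $T<k\le2T$. Since $c_{T-m}=o(\kappa)$, (18) gives $w_{t-1-l}\asymp\kappa\sigma_t$ for $0\le l\le m$. Hence, on $\mathcal D_k$,
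$$\sigma_tu_j=\kappa^{-3}Y\{\gamma_{k-j}+o(1)\}\quad(1\le j\le r),\qquad\sigma_t\kappa J_{tl}=O(1),$$
where the random factor $Y\asymp1$ does not depend on $j$. The $r\times r$ circulant matrix $(\gamma_{k-j})$ is the matrix of ones plus a cyclic permutation matrix. Its eigenvalues are $r+1$ and roots of unity, so it is nonsingular. These events together therefore contribute at least
$$(T/\kappa)\,(c|\alpha|^2-C\kappa^6|\beta|^2)$$
to $\|f\|_\sigma^2$.

Suppose next that $k\le m$. On $\mathcal D_k$ we have $w_{t-1}\asymp A$, $\sigma_t^2\asymp TA^2$ and $w_{t_0-1}\asymp1$. Thus $|J_{tk}|\asymp1$, while $|J_{tl}|\le C/A$ for $l\ne k$. By (11), $|u_j|\le C\kappa^2$ for $1\le j\le r$. Since $\kappa^5\cdot TA^2\cdot\kappa^2\asymp T/\kappa$, these events together contribute at least
$$(T/\kappa)\,(c|\beta|^2-C\kappa^2|\alpha|^2).$$
Adding the two contributions proves (16).

By (14)–(16), condition (c) holds with $\Lambda=cE\eta_t^2\,T/\kappa$ and $\tau_0=CT^{-1/2}$. Fix $T$ large and apply Lemma 3. ∎

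### Proof of Remark 2

With the stated initial values, the identities in Lemma 1(i) remain exact for the truncated $y_t$. The constant 1 in $H_t$ is replaced by a deterministic sequence that tends to 1 geometrically. Let $\hat g_t$ be the resulting vector.

The omitted tails of the filters and weights decay faster than every power of $t$, and $\bar w_t$ has a finite positive moment. So $\sum_tE\sup_{\theta_0,\theta}|\hat g_t-g_t|^a<\infty$ for some $a\in(0,1)$. Hence $\sum_t\sup_{\theta_0,\theta}|\hat g_t-g_t|<\infty$ almost surely. Thus (5) and (6) hold for $\hat g_t$, and the proofs are unchanged.

Now let $\nu_*>0$ in Example 2. For large $T$ we always have $|\nu_*+\varepsilon_t|\ge\nu_*$. Uniformly on $\mathcal N_n(h)$, and for large $n$,
$$\sum_ic_i|X_{t-i}|\ge\{1-O(n^{-1/2})\}\sum_ic_i|\nu_*+\varepsilon_{t-i}|>\tfrac32\nu_*,$$
because $c_0+c_1>1.6$. So $w_t$ is the same for every $M\in[\nu_*/2,3\nu_*/2]$, and the truncation bound is uniform over this interval. Since $E|\varepsilon_t|\le6\kappa$, for large $T$ the sample quantile lies in the interval with probability tending to one. ∎
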